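\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand*{\QET}{\hfill\ensuremath{\triangleleft}}
\newcommand*{\QEDB}{\hfill\ensuremath{\blacksquare}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Amplification of False Data by Time-Stamps in Kalman Filtering under Asynchronous Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how strongly the sampled-data Kalman filter of a continuous linear time-invariant system can amplify bounded false data when the adversary also decides which sensors report, when, and how often, and thereby controls the filter gains. The usual variance argument gives a bound that grows like the square root of the number of packets. For scalar sensors with independent noises, positive definite process and initial covariances, and a bounded filter covariance, we prove a bound that is independent of the number of packets, their time-stamps, and their variances. It yields a pathwise error bound for the unmodified filter, valid even when the schedule depends on the noise. For random walks whose initial covariance is proportional to the process covariance, we determine the worst gain exactly: it is the supremum of the lengths of paths of successive orthogonal projections onto the null hyperplanes of the sensors. This value can be exponential in the state dimension for a well-conditioned measurement matrix whose gain under synchronous sampling with equal variances is at most linear. Finally, for a possibly singular process covariance $Q$ with $(A,Q)$ controllable and a fixed horizon, the Kalman smoother has a schedule-independent gain bound if and only if $\rank CQ=\rank C$, and one sensor with $C_iQ=0$ makes the filter attain the square-root growth.
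\end{abstract}

\section{Introduction}
Power grids and other networked plants are monitored by sensors that sample on their own clocks and send time-stamped values to an estimator. A Kalman filter (KF) computes its gains from these time-stamps. An adversary who can shift, delete, or forge packets therefore reshapes the filter as well as its input.

Work on attacked estimators has largely treated values and timing separately. Unbounded false data on a few sensors can be corrected through observability redundancy \cite{fawzi,shoukry}. For attacks of limited amplitude, peak error bounds for observers with a fixed gain are derived in \cite{stafstrom}. Timing attacks on static estimation are studied in \cite{barreto}, and clock offsets in feedback loops in \cite{okano}. Li et al.\ \cite{li} brought values and timing together in the spatio-temporal attack model, which allows false-data injection, time-stamp manipulation, denial-of-service, and false-data generation. On the way to a secure fusion rule, they write the impact of false data as a sum of products of the filter's gain and transition matrices. Since the adversary also influences these matrices, we ask how large that sum can be made. Can a choice of time-stamps turn small false data into an arbitrarily large error?

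Stability results for the asynchronous KF \cite{feddaoui} do not settle this question. A bounded covariance controls the sum of the \emph{squared} weights that the filter gives to the packets, and hence bounds the response to $N$ false packets of a fixed variance only by a multiple of $\sqrt N$. Uniform bounds of the kind we need are known in two other settings. Stewart \cite{stewart} and Todd \cite{todd} bound weighted least squares over all diagonal weights, with a constant that depends on the design matrix; for the KF, that matrix grows with $N$. Shadrin \cite{shadrin} bounds the $L_2$ spline projector in the maximum norm over all knot sequences, for scalar functions and Lebesgue measure. We know of no corresponding result for a multi-sensor KF.

We answer the question by relating the KF to products of orthogonal projections. The results are as follows, for scalar sensors with independent noises and a positive definite initial covariance.
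\begin{enumerate}
\item If the process covariance $Q$ is positive definite and the filter covariance is bounded, then the peak gain of the KF has an explicit bound that is independent of the number, time-stamps, and variances of the packets (Theorem~\ref{th:main}). A pathwise error bound follows (Corollary~\ref{co:path}).
\item For random walks with $Q\succ0$ and an initial covariance proportional to $Q$, the worst peak gain of the KF equals that of Kaczmarz's projection method (Theorem~\ref{th:exact}). For a family of well-conditioned systems, it is exponential in the state dimension, while synchronous sampling with equal variances gives at most linear gain (Theorem~\ref{th:exp}).
\item For $Q\succeq0$ with $(A,Q)$ controllable and a fixed horizon, the worst gain of the smoother is bounded if $\rank CQ=\rank C$, and grows at least like $N^{1/3}$ otherwise. If $C_iQ=0$ for some sensor, the worst gain of the filter has order $\sqrt N$ (Theorem~\ref{th:sing}).
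\end{enumerate}

Two earlier ideas enter the proofs. Projections onto finitely many hyperplanes or affine subspaces, taken in any order, have bounded orbits \cite{aharoni,meshulam,bauschke}, and for linear subspaces their paths have uniformly bounded length \cite{gunturk}. We turn this length into a convex function and use its gradient as a multiplier, in the spirit of invariant-set principles for elliptic systems \cite{weinberger}.

\textit{Notation:} The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\otimes$ is the Kronecker product. The orthogonal projection onto a subspace $V$ is $\pi_V$. Superscripts $-$ and $+$ mark values just before and after an update. Values at time $0$ are taken before all updates, and values at the final time $T$ after all updates.

\section{Problem Formulation}
We describe in turn the system and its filter, the adversary, and the quantity to be bounded.

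\subsection{System and filter with asynchronous measurements}
The plant has $n$ states and $m$ scalar sensors, given by the nonzero rows $C_1,\dots,C_m$ of a matrix $C$. Up to time $T$, the estimator receives triples $(i_k,t_k,y_k)$, $k=1,\dots,N$, each consisting of a sensor index, a time-stamp, and a value. They are sorted so that $0\le t_1\le\dots\le t_N\le T$. The nominal model is
\begin{equation}\label{eq:sys}
\mathrm{d}x=Ax\dd t+\mathrm{d}w,\qquad y_k=C_{i_k}x(t_k)+v_k,
\end{equation}
where $w$ is a Wiener process with incremental covariance $Q$, $x(0)\sim\Nc(0,\Sigma)$, and $v_k\sim\Nc(0,r_k)$ with $r_k>0$, all independent. We call $\Sc\triangleq\big(T,(i_k,t_k,r_k)_{k\le N}\big)$ the \emph{schedule}. Time-stamps may coincide, even for one sensor.

The KF starts from $\hat x(0)=0$ and $P(0)=\Sigma$. Between time-stamps, it follows
\begin{subequations}\label{eq:kf}
\begin{equation}
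\dot{\hat x}=A\hat x,\qquad \dot P=AP+PA^\top+Q,
\end{equation}
and it processes the $k$-th triple by
\begin{align}
K_k&=P_k^-C_{i_k}^\top\big/\big(C_{i_k}P_k^-C_{i_k}^\top+r_k\big),\\
\hat x_k^+&=\hat x_k^-+K_k(y_k-C_{i_k}\hat x_k^-),\\
P_k^+&=(I-K_kC_{i_k})P_k^- .
\end{align}
\end{subequations}
Both $P$ and the gains are determined by the schedule.

\begin{assumption}\label{as:Q}
The matrices $Q$ and $\Sigma$ are positive definite. \QET
\end{assumption}

Assumption~\ref{as:Q} is in force unless singular $Q$ is explicitly allowed. Under it, we replace $x$ by $Q^{-1/2}x$ and rescale the values and variances of each sensor, so that
\begin{equation}\label{eq:norm}
Q=I,\qquad u_i\triangleq C_i^\top \text{ is a unit vector for every } i .
\end{equation}
All statements under Assumption~\ref{as:Q} refer to these units. The next assumption is used only where it is named.

\begin{assumption}\label{as:P}
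The matrix computed by \eqref{eq:kf} satisfies $P(t)\preceq\bar pI$ on $[0,T]$. \QET
\end{assumption}

Additional triples can only decrease $P$. Hence one constant $\bar p$ serves all schedules if $A$ is Hurwitz, or if the horizon is bounded. For other plants, it suffices that the triples of the uncorrupted sensors alone keep the covariance bounded.

\subsection{Spatio-temporal attacks}
We use the four operations introduced in \cite{li}, without a limit on the number of attacked sensors.

\begin{definition}[Attack and discrepancy]
The adversary may alter values, alter time-stamps, delete triples, and insert finitely many new triples, with knowledge of the entire noise realization. The \emph{discrepancy} of a received triple is $\delta_k\triangleq y_k-C_{i_k}x(t_k)$. \QET
\end{definition}

An authentic triple has $\delta_k=v_k$. A value sampled at time $t$ and stamped $t_k$ has $\delta_k=v_k+C_{i_k}(x(t)-x(t_k))$. Every attack acts through the schedule and the discrepancies. We measure the size of the discrepancies and leave the schedule to the adversary.

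\subsection{Peak gain problem}
For a fixed schedule and a direction $e\in\Rb^n$, the estimate is linear in the values:
\begin{equation}\label{eq:weights}
e^\top\hat x(T)=\textstyle\sum_{k}\omega_ky_k .
\end{equation}

\begin{definition}[Peak gain]
For a budget $a\in\Rb_{\ge0}^m$, let
\[
\Gc_a(\Sc,e)\triangleq\textstyle\sum_k a_{i_k}|\omega_k| .
\]
The subscript is omitted when all $a_i=1$. \QET
\end{definition}

This is the largest change of $e^\top\hat x(T)$ caused by changing each value from sensor $i$ by at most $a_i$. The problem is to decide whether it is bounded over all schedules, and to find its supremum.

\section{Adjoint of the KF and Its Relation to Projections}
We first express the weights $\omega_k$ as the kinks of a continuous path. We then construct, from products of projections, a multiplier that sums the sizes of these kinks.

\subsection{Adjoint of the sampled-data KF}
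Define $\lambda$ backward in time by $\lambda(T)=e$, by $\dot\lambda=-A^\top\lambda$ between time-stamps, and by
\begin{equation}\label{eq:adj}
\lambda_k^-=\lambda_k^+-(K_k^\top\lambda_k^+)\,u_{i_k}.
\end{equation}
Put $g\triangleq P\lambda$ and $E\triangleq\lambda^\top P\lambda$. The next lemma is a form of the classical duality between estimation and control.

\begin{lemma}\label{lm:adj}
The weights are $\omega_k=K_k^\top\lambda_k^+$. The path $g$ is unchanged by every update, and
\begin{equation}\label{eq:g}
\dot g=Ag+\lambda,\qquad u_{i_k}^\top g(t_k)=r_k\omega_k .
\end{equation}
Moreover, $\dot E=|\lambda|^2$ between time-stamps, and the $k$-th update increases $E$ by $r_k\omega_k^2$. \QET
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:adj}.
\end{IEEEproof}

The last statement and the Cauchy--Schwarz inequality give the variance bound
\begin{equation}\label{eq:sqrt}
\Gc(\Sc,e)\le\big(e^\top P(T)e\,\textstyle\sum_k r_k^{-1}\big)^{1/2},
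\end{equation}
which can be made arbitrarily weak by forging triples. We will instead use the signs in \eqref{eq:g}. The velocity $\dot g$ jumps by $\omega_ku_{i_k}$, and this jump always points away from the hyperplane $u_{i_k}^\perp$, whatever the value of $r_k$.

\subsection{Length of projection paths}
\begin{definition}[Run]
A \emph{run} from $z_0$ with indices $j_1,\dots,j_L$ is the sequence
\[
z_l=z_{l-1}-(u_{j_l}^\top z_{l-1})\,u_{j_l},\qquad l=1,\dots,L .
\]
Its \emph{span} is the span of $u_{j_1},\dots,u_{j_L}$, and its \emph{length} is $\sum_l|z_l-z_{l-1}|$. Define
\[
F_a(z)\triangleq\sup\textstyle\sum_l a_{j_l}|z_l-z_{l-1}|,
\]
where the supremum is over all runs from $z$. Write $F$ when all $a_i=1$, and let $\kappa\triangleq\sup_{|z|=1}F(z)$. \QET
\end{definition}

Let $\sigma\in(0,1]$ be the smallest nonzero distance from one $u_i$ to the span of a possibly empty set of the others.

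\begin{lemma}\label{lm:run}
Consider a run whose span $V$ has dimension $d\ge1$, with $z_0\in V$. Then
\begin{align}
|z_L|^2&\le\big(1-\sigma^{2(d-1)}\big)|z_0|^2,\label{eq:contr}\\
\textstyle\sum_l|z_l-z_{l-1}|&\le(10/\sigma)^{d-1}\big(|z_0|-|z_L|\big).\label{eq:len}
\end{align}
Consequently, $1\le\kappa\le(10/\sigma)^{\rank C-1}$. \QET
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:run}.
\end{IEEEproof}

The finiteness of $\kappa$ is known \cite{meshulam,gunturk}, and \eqref{eq:contr} is an estimate of the type in \cite{smith}. We include a proof, by induction on the dimension as in \cite{meshulam}, to obtain an explicit constant.

\subsection{A multiplier for the adjoint path}
\begin{lemma}\label{lm:mult}
Let $h$ be a continuous, piecewise $C^1$ path on $[0,T]$ with $u_{i_k}^\top h(t_k)=r_k\omega_k$ for all $k$. For every budget $a$, there is a continuous, piecewise $C^1$ path $\psi$ such that
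\begin{enumerate}
\item[(i)] $|\psi(t)^\top z|\le F_a(z)$ for all $t$ and $z$;
\item[(ii)] $\psi^\top h\ge0$ and $\dot\psi^\top\dot h\ge0$;
\item[(iii)] $\omega_k\,\psi(t_k)^\top u_{i_k}\ge a_{i_k}|\omega_k|$ for all $k$. \QET
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:mult}.
\end{IEEEproof}

For $h=g$, each triple thus raises the scalar $\psi^\top\dot g$ by at least $a_{i_k}|\omega_k|$. Between triples, this scalar can fall only through $\ddot g$, which involves no measurement variance. This is the mechanism behind all the upper bounds below.

\section{Peak Gain Analysis}
We give the general bound, show that $\kappa$ is the exact constant for random walks, and then examine the role of $Q\succ0$.

\subsection{A schedule-independent bound}
\begin{theorem}[Uniform peak gain]\label{th:main}
Let Assumptions~\ref{as:Q} and~\ref{as:P} hold, and put $\beta\triangleq1/(4\bar p)$ and
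\[
\Lambda\triangleq\kappa\Big[6\big(1+\bar p\|A\|\big)^2+\big(\bar p\|\Sigma^{-1}\|\big)^{1/2}\Big].
\]
Then, for every $e\in\Rb^n$,
\begin{equation}\label{eq:main}
\textstyle\sum_k \exp\big(\beta(T-t_k)\big)\,|\omega_k|\le\Lambda|e| .
\end{equation}
In particular, $\Gc(\Sc,e)\le\Lambda|e|$. \QET
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:main}.
\end{IEEEproof}

The schedule enters $\Lambda$ only through $\bar p$. The local estimator of \cite{li} is the response of the KF to the values of one sensor, with all other values set to zero. Hence false data of amplitude one change it by at most $\Lambda$, however many triples are forged. Since the theorem is deterministic, it also applies to schedules chosen after seeing the noise, for which $P$ need no longer be the error covariance.

\begin{corollary}\label{co:path}
Let Assumptions~\ref{as:Q} and~\ref{as:P} hold, and put $\theta(t)\triangleq\exp(\beta(T-t))$. For every initial state, every continuous path $w$, and all received values,
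\begin{align*}
|\hat x(T)-x(T)|\le\Lambda\Big[&\max_k\frac{|\delta_k|}{\theta(t_k)}+\frac{|x(0)|}{\theta(0)}\\
&+2\max_{0\le t\le T}\frac{|w(T)-w(t)|}{\theta(t)}\Big].
\end{align*}
\QET
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{ap:main}.
\end{IEEEproof}

For a Wiener process, every moment of the last term is bounded uniformly in $T$. The corollary complements secure fusion: it requires no redundancy, but it gives no protection against unbounded discrepancies.

\begin{remark}[Correlated measurement noise]
Suppose that simultaneous triples from distinct sensors are processed jointly, with covariances $R$ of condition number at most $\chi$. Then \eqref{eq:main} holds with a constant that also depends on $\chi$. Indeed, by the Motzkin--Wasow lemma \cite{motzkin}, in each dimension there are finitely many vectors $\eta_j$ such that every such $R^{-1}$ equals $\sum_j\mu_j\eta_j\eta_j^\top$ with $\mu_j\ge0$. In information form, a joint update with rows $C_S$ and values $y$ then equals a sequence of scalar updates with rows $\eta_j^\top C_S$, values $\eta_j^\top y$, and variances $1/\mu_j$; terms with $\mu_j\eta_j^\top C_S=0$ are omitted. These rows form a fixed finite family, so Theorem~\ref{th:main} applies.

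An upper bound on $R$ alone is not enough. Take $A=0$ and $Q=\Sigma=C=I_2$. Make two joint updates at one time with $R^{-1}=I+M\eta\eta^\top$, using $\eta=y=(1,0)^\top$ in the first, and $\eta=(\cos\vartheta,\sin\vartheta)^\top$ and $y=0$ in the second. As $M\to\infty$, the estimate tends to $(1,-\cot\vartheta)^\top$, which is unbounded as $\vartheta\to0$. \QET
\end{remark}

\subsection{Exact worst case for random walks}
\begin{theorem}[Exact peak gain]\label{th:exact}
In the units \eqref{eq:norm}, let $A=0$ and $\Sigma=p_0I$ with $p_0>0$. Then, for every budget $a$ and every $e\in\Rb^n$,
\[
\textstyle\sup_{\Sc}\Gc_a(\Sc,e)=F_a(e).
\]
The supremum is unchanged if the horizon $T>0$ and a common variance $r_k=r>0$ are prescribed. \QET
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:exact}.
\end{IEEEproof}

Kaczmarz's method is the update $\hat x^+=\hat x^-+u_i(y-u_i^\top\hat x^-)$. Its adjoint is a run, so $F_a(e)$ is its worst peak gain over all orders of the sensors. Theorem~\ref{th:exact} says that time-stamps can make the KF exactly as sensitive as this method, and no more. The factor $\kappa$ in Theorem~\ref{th:main} therefore cannot be removed.

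The bound on $\kappa$ in Lemma~\ref{lm:run} is exponential in the dimension. We next show that such growth occurs, and that asynchrony is its cause. Call a schedule \emph{synchronous} if it consists of any number of rounds, in each of which every sensor delivers one triple with a common time-stamp and a common variance.

\begin{theorem}[Exponential amplification]\label{th:exp}
Let $n=m=4J$ for a positive integer $J$, and let $A=0$ and $Q=\Sigma=I$. There is a matrix $C$ with unit rows and singular values in $[1/5,8/5]$ such that:
\begin{enumerate}
\item[(i)] every synchronous schedule has $\Gc(\Sc,e)\le5n|e|$;
\item[(ii)] every schedule has $\Gc(\Sc,e)\le50^{\,n-1}|e|$;
\item[(iii)] for some unit vector $e$, and some budget $a$ equal to one on a single sensor and zero on the others,
\[
\textstyle\sup_\Sc\Gc_a(\Sc,e)\ge\frac12\,(3/2)^{n/4-1}.
\]
\end{enumerate}
\QET
\end{theorem}
\begin{IEEEproof}
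See Appendix~\ref{ap:exp}.
\end{IEEEproof}

In (iii), only one sensor carries false values, but the schedule of every sensor is chosen adversarially. For fixed $T$ and $r$, \eqref{eq:sqrt} shows that such a schedule needs exponentially many triples.

\subsection{Singular process noise}
We now allow $Q\succeq0$, keep $\Sigma\succ0$, and drop \eqref{eq:norm}. Let $\hat x(t|T)$ be the Kalman smoother, that is, the conditional mean of $x(t)$ given all values under \eqref{eq:sys}. It equals the KF at $t=T$. As is classical, it is also the trajectory $\xi$ that solves
\begin{equation}\label{eq:ls}
\begin{aligned}
\underset{\xi,\,\eta}{\text{minimize}}\quad&\xi(0)^\top\Sigma^{-1}\xi(0)+\textstyle\int_0^T|\eta|^2\dd t\\
&+\textstyle\sum_k\big(y_k-C_{i_k}\xi(t_k)\big)^2/r_k\\
\text{subject to}\quad&\dot\xi=A\xi+Q^{1/2}\eta .
\end{aligned}
\end{equation}
Fix $T>0$ and $r>0$. Over all lists of at most $N$ triples with $r_k=r$ and $|y_k|\le1$, let $\Gc^{\rm f}_N$ be the supremum of $|\hat x(T)|$, and $\Gc^{\rm s}_N$ the supremum of $\max_{t\le T}|\hat x(t|T)|$.

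\begin{theorem}[Rank criterion]\label{th:sing}
Let $Q\succeq0$ and $\Sigma\succ0$, and let $(A,Q)$ be controllable. As $N\to\infty$, one has $\Gc^{\rm f}_N\le\Gc^{\rm s}_N=O(\sqrt N)$, and:
\begin{enumerate}
\item[(i)] if $\rank CQ=\rank C$, then $\Gc^{\rm s}_N$ is bounded, uniformly in $N$ and $r$;
\item[(ii)] if $\rank CQ<\rank C$, then $\Gc^{\rm s}_N=\Omega(N^{1/3})$;
\item[(iii)] if $C_iQ=0$ for some $i$, then $\Gc^{\rm f}_N=\Theta(\sqrt N)$. \QET
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:sing}.
\end{IEEEproof}

The rank condition says that no nonzero combination of the outputs is differentiable in time. When it fails, closely spaced time-stamps make the smoother differentiate the false data. The criterion is exact for the smoother, and for the filter when $m=1$. For the filter, we leave open the case in which $\rank CQ<\rank C$ but every $C_iQ$ is nonzero.

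\section{Analytical Examples}
First, take $A=0$, $Q=\Sigma=I_2$, and two sensors at an angle $\vartheta\in(0,\pi/2]$. Repeating an index adds no length to a run, so the indices may be taken to alternate. After the first step, each step has length $\sin\vartheta$ times the current norm and multiplies that norm by $\cos\vartheta$. Theorem~\ref{th:exact} gives
\[
\sup_\Sc\Gc(\Sc,e)=\max_{i=1,2}\Big\{|u_i^\top e|+\cot\frac{\vartheta}{2}\,\big|e-u_iu_i^\top e\big|\Big\},
\]
and hence $\kappa=1/\sin(\vartheta/2)$. Since $\sigma=\sin\vartheta$, Lemma~\ref{lm:run} has the correct order in this case.

Second, consider a generator with phase angle and frequency as its states, each measured by one sensor:
\[
A=\begin{bmatrix}0&1\\-\alpha_1&-\alpha_2\end{bmatrix},\quad C=I_2,\quad Q=\diag(q,1),
\]
where $\alpha_1,\alpha_2>0$. The angle is the integral of the frequency, so $q=0$ is the natural model. By Theorem~\ref{th:sing}(iii) and its proof, $N$ forged angle triples of amplitude one can then move the frequency estimate by order $\sqrt N$. If the filter is instead designed with any $q>0$, then $\kappa=\sqrt2$, and Assumption~\ref{as:P} holds for all schedules because $A$ is Hurwitz. The gain is then bounded, by a constant that depends on $q$ but not on $N$. Corollary~\ref{co:path} applies to this filter even if the true angle has no process noise.

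\section{Conclusion}
We bounded the amplification of false data that an adversary can obtain by controlling the schedule of a KF. With positive definite process and initial covariances, independent sensor noises, and a bounded filter covariance, the amplification is bounded uniformly over schedules. For random walks with $\Sigma$ proportional to $Q$, its exact value is a projection length, which can be exponential in the dimension. With singular process noise, it can grow with the number of packets. The exact value for $A\ne0$ and the remaining filter case of Theorem~\ref{th:sing} are open.

\appendices
\section{Proof of Lemma~\ref{lm:adj}}\label{ap:adj}
Between time-stamps, $\lambda^\top\hat x$ is constant. By \eqref{eq:kf} and \eqref{eq:adj}, the $k$-th update increases it by $(K_k^\top\lambda_k^+)y_k$. Since $\hat x(0)=0$, this identifies $\omega_k$.

By symmetry, $P_k^+=P_k^-(I-u_{i_k}K_k^\top)$, so $P_k^+\lambda_k^+=P_k^-\lambda_k^-$. The definition of $K_k$ gives $P_k^+u_{i_k}=r_kK_k$, and hence $u_{i_k}^\top g(t_k)=r_k\omega_k$. Between time-stamps,
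\[
\dot g=(AP+PA^\top+I)\lambda-PA^\top\lambda=Ag+\lambda .
\]
Finally, $E=\lambda^\top g$ has derivative $-\lambda^\top Ag+\lambda^\top(Ag+\lambda)=|\lambda|^2$, and its jumps are $\omega_ku_{i_k}^\top g(t_k)=r_k\omega_k^2$. \QEDB

\section{Proof of Lemma~\ref{lm:run}}\label{ap:run}
Write $c_d=(10/\sigma)^{d-1}$. Each step lowers the squared norm by the square of its length. The component orthogonal to the span of a run stays fixed and does not affect the steps. For $d=1$, the first step reaches zero and both claims hold.

Let $d\ge2$. Consider a run from any point $z$ whose span $W$ has dimension $d-1$. Let $b=|\pi_Wz|$, let $\ell$ be its length, and let $D_W$ be its drop in squared norm. The induction hypothesis, applied to $\pi_Wz$, gives
\begin{equation}\label{eq:ind}
D_W\ge\sigma^{2(d-2)}b^2,\quad \ell\le c_{d-1}b,\quad b\,\ell\le c_{d-1}D_W .
\end{equation}

From the given run, remove the shortest terminal segment with span $V$, and repeat as long as possible. This produces at least one \emph{block}, and leaves a possibly empty initial segment whose span is a proper subspace of $V$. Segments that start at zero have zero length and are ignored below.

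\emph{Blocks.} A block consists of a step $z\to z'$ with normal $u$, followed by a run $z'\to z''$ whose span $W$ has dimension $d-1$ and does not contain $u$. Let $\nu$ be a unit normal to $W$ in $V$, so that $|u^\top\nu|\ge\sigma$. Since $u^\top z'=0$,
\[
|\nu^\top z'|=\big|(\nu-(u^\top\nu)u)^\top z'\big|\le\sqrt{1-\sigma^2}\,|z'| .
\]
Hence $|\pi_Wz'|\ge\sigma|z'|$, and \eqref{eq:ind} gives $|z''|^2\le(1-\sigma^{2(d-1)})|z'|^2$. Norms do not increase along a run, so \eqref{eq:contr} follows.

It also follows that $D'\triangleq|z|^2-|z''|^2\ge\sigma^{2(d-1)}|z|^2$. The first step of the block therefore has length at most
\[
\sqrt{D'}\le\frac{D'}{\sigma^{d-1}|z|}\le\frac{2c_{d-1}}{\sigma}\big(|z|-|z''|\big).
\]
By \eqref{eq:ind}, the rest of the block has length at most
\[
\frac{c_{d-1}(|z'|^2-|z''|^2)}{\sigma|z'|}\le\frac{2c_{d-1}}{\sigma}\big(|z|-|z''|\big).
\]
The blocks thus have total length at most $(4c_{d-1}/\sigma)(|z_0|-|z_L|)$.

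\emph{Initial segment.} It is contained in the longest initial segment whose span $W$ is proper. This $W$ has dimension $d-1$, and the next normal $u$ lies outside $W$. Let $\ell$ be the length of this longest segment, $b=|\pi_Wz_0|$, and $D=|z_0|^2-|z_L|^2$.

If $b\ge\sigma|z_0|/3$, then \eqref{eq:ind} gives $\ell\le3c_{d-1}D/(\sigma|z_0|)$. Otherwise, the component of $z_0$ normal to $W$ has norm at least $\sqrt8|z_0|/3$. The step with normal $u$ then has length at least $\sqrt8\sigma|z_0|/3-b\ge(\sqrt8-1)\sigma|z_0|/3$, so $D\ge\sigma^2|z_0|^2/3$. Hence $\ell\le c_{d-1}b\le c_{d-1}D/(\sigma|z_0|)$.

In both cases, $\ell\le(6c_{d-1}/\sigma)(|z_0|-|z_L|)$. Adding the blocks proves \eqref{eq:len}. Projecting an arbitrary run onto its span gives the upper bound on $\kappa$, and $F(u_1)\ge1$ gives the lower bound. \QEDB

\section{Proof of Lemma~\ref{lm:mult}}\label{ap:mult}
For fixed indices, the weighted length of a run is a sum of absolute values of linear functions of its starting point. Thus $F_a$ is a seminorm, and it is finite by Lemma~\ref{lm:run}. Let $\alpha=u_i^\top z$. Prefixing one step to a run shows that
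\[
F_a(z)\ge a_i|\alpha|+F_a(z-\alpha u_i).
\]
Where $F_a$ is differentiable, convexity gives $F_a(z-\alpha u_i)\ge F_a(z)-\alpha u_i^\top\nabla F_a(z)$. Therefore
\begin{equation}\label{eq:sign}
\sgn(u_i^\top z)\,u_i^\top\nabla F_a(z)\ge a_i\quad\text{if }u_i^\top z\ne0 .
\end{equation}

Choose $\varepsilon>0$ smaller than every nonzero $r_k|\omega_k|$. Let $\tilde F$ be the convolution of $F_a$ with a smooth, even probability density supported in the ball of radius $\varepsilon$, and put $\psi(t)\triangleq\nabla\tilde F(h(t))$. Then $\psi(t)$ is an average of gradients of $F_a$ at points within $\varepsilon$ of $h(t)$.

Every gradient of a seminorm satisfies the inequality in (i), and so does the average. The function $\tilde F$ is convex and even, so $\nabla\tilde F(0)=0$ and $\psi^\top h\ge0$. Also $\dot\psi^\top\dot h=\dot h^\top\nabla^2\tilde F(h)\dot h\ge0$, which proves (ii). If $\omega_k\ne0$, then $u_{i_k}^\top z$ has the sign of $\omega_k$ for all $z$ within $\varepsilon$ of $h(t_k)$. Averaging \eqref{eq:sign} proves (iii). \QEDB

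\section{Proofs of Theorem~\ref{th:main} and Corollary~\ref{co:path}}\label{ap:main}
Let $|e|=1$, $\theta(t)=\exp(\beta(T-t))$, $b=\bar p\|A\|$, and $\gamma=(\bar p\|\Sigma^{-1}\|)^{1/2}$. All integrals are over $[0,T]$.

\emph{Decay of the adjoint.} By Lemma~\ref{lm:adj} and Assumption~\ref{as:P}, $\dot E=|\lambda|^2\ge E/\bar p$, the jumps of $E$ are non-negative, and $E(T)\le\bar p$. Hence $E\le\bar p\,\theta^{-4}$. Since $|g|^2\le\bar pE$ and $E(0)=\lambda(0)^\top\Sigma\lambda(0)$,
\begin{equation}\label{eq:decay}
|g|\le\bar p\,\theta^{-2},\qquad|\lambda(0)|\le\gamma\,\theta(0)^{-2}.
\end{equation}
We have $\int\theta^{-1}\dd t\le4\bar p$, and integration by parts gives
\[
\int\theta^3|\lambda|^2\dd t\le E(T)+3\beta\int\theta^3E\dd t\le4\bar p .
\]
By \eqref{eq:decay} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ints}
\int\theta|g|\dd t\le4\bar p^2,\qquad\int\theta|\lambda|\dd t\le4\bar p .
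\end{equation}

\emph{Summing the kinks.} Apply Lemma~\ref{lm:mult} with $h=g$ and all $a_i=1$, so that $|\psi|\le\kappa$. Let $\phi=\psi^\top\dot g$, where $\dot g$ stands for $Ag+\lambda$ also before and after each update. The $k$-th update increases $\phi$ by $\omega_k\psi(t_k)^\top u_{i_k}\ge|\omega_k|$. Between time-stamps,
\[
\dot\phi\ge\psi^\top\ddot g\ge-\kappa|\ddot g|,\qquad\ddot g=A^2g+(A-A^\top)\lambda .
\]
Following $\theta\phi$ from $0$ to $T$ yields
\begin{align*}
\sum_k\theta(t_k)|\omega_k|\le\kappa\Big[&|\dot g(T)|+\theta(0)|\dot g(0)|\\
&+\beta\int\theta|\dot g|\dd t+\int\theta|\ddot g|\dd t\Big].
\end{align*}
By \eqref{eq:decay} and \eqref{eq:ints}, the four terms are at most $b+1$, $b+\gamma$, $b+1$, and $4b^2+8b$. Their sum is at most $6(1+b)^2+\gamma$, which proves Theorem~\ref{th:main}.

\emph{Pathwise error.} Put $\tilde w(t)=w(t)-w(T)$. The path $x-\tilde w$ is continuously differentiable, with derivative $Ax$. Hence $\lambda^\top(x-\tilde w)$ has derivative $\lambda^\top A\tilde w$ and jumps $\omega_kC_{i_k}(x-\tilde w)(t_k)$, and it ends at $e^\top x(T)$. Subtracting from \eqref{eq:weights} gives
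\begin{align*}
e^\top\big(\hat x(T)-x(T)\big)={}&\textstyle\sum_k\omega_k\big(\delta_k+C_{i_k}\tilde w(t_k)\big)\\
&-\lambda(0)^\top\big(x(0)-\tilde w(0)\big)\\
&-\textstyle\int\lambda^\top A\tilde w\dd t .
\end{align*}
Now use \eqref{eq:main}, \eqref{eq:decay}, \eqref{eq:ints}, and $\gamma+4b\le\Lambda$, and maximize over unit vectors $e$. \QEDB

\section{Proof of Theorem~\ref{th:exact}}\label{ap:exact}
\emph{Upper bound.} Since $A=0$, the velocity $\dot g=\lambda$ is constant between time-stamps. Take $\psi$ from Lemma~\ref{lm:mult} with $h=g$. Then $\psi^\top\lambda$ is non-decreasing between time-stamps, and the $k$-th update raises it by at least $a_{i_k}|\omega_k|$. It starts at $\psi(0)^\top g(0)/p_0\ge0$ and ends at $\psi(T)^\top e\le F_a(e)$. Hence $\Gc_a(\Sc,e)\le F_a(e)$.

\emph{Lower bound.} Fix a run from $e$ with indices $j_1,\dots,j_L$, and a large integer $M$. A group of $M^L$ triples with the same sensor, the same time-stamp, and variance $r$ acts as one triple that carries their mean and has variance $\varepsilon=rM^{-L}$. This replacement does not change $\Gc_a$, so we may use triples of variance $\varepsilon$.

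Let $U$ be the span of all $u_i$. The matrix $P$ leaves $U$ invariant. Send one triple from each sensor at time $0$. Afterward $P=(I/p_0+C^\top C/\varepsilon)^{-1}$, which is $O(\varepsilon)$ on $U$. Next, send one triple from sensor $j_{L+1-l}$ at time $\tau_l=TM^{l-L}$, for $l=1,\dots,L$. With $\tau_0=0$, just before time $\tau_l$ we have
\[
(\tau_l-\tau_{l-1})I\preceq P\preceq(\tau_l+O(\varepsilon))I\quad\text{on }U .
\]
As $M\to\infty$, $P/\tau_l\to I$ on $U$ and $\varepsilon/\tau_l\to0$, so the gain of this triple tends to $u_{j_{L+1-l}}$. The first $L$ backward steps of \eqref{eq:adj} therefore converge to the given run, and the corresponding $|\omega_k|$ converge to its step lengths. The triples at time $0$ add non-negative terms to $\Gc_a$. Taking the supremum over runs completes the proof. \QEDB

\section{Proof of Theorem~\ref{th:exp}}\label{ap:exp}
Let $f_1,\dots,f_J$ be the standard basis of $\Rb^J$. Put $\nu_j=\frac45f_j+\frac35f_{j+1}$ for $j<J$, and $\nu_J=f_J$. Let $b_{j,1},\dots,b_{j,4}$ be the standard basis of $\Rb^4$ for odd $j$, and an orthonormal Hadamard basis, with entries $\pm\frac12$, for even $j$. The four sensors of \emph{level} $j$ are
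\[
u_{j,l}=\nu_j\otimes b_{j,l},\qquad l=1,\dots,4 .
\]
Then $C^\top C=(\sum_j\nu_j\nu_j^\top)\otimes I_4$. The matrix with rows $\nu_j^\top$ is a diagonal matrix with entries in $[4/5,1]$ plus a matrix of norm at most $3/5$. Hence the singular values of $C$ lie in $[1/5,8/5]$.

(i) In the bases of a singular value decomposition of $C$, a synchronous filter splits into $n$ scalar filters. Each scalar estimate is a convex combination of zero and of rotated values divided by a singular value. If all $|y_k|\le1$, these numbers have modulus at most $5\sqrt n$. Thus $|\hat x(T)|\le5n$.

(ii) The distance from a row of $C$ to the span of other rows is at least the smallest singular value, so $\sigma\ge1/5$. Apply Lemma~\ref{lm:run} and Theorem~\ref{th:exact}.

(iii) Let the budget $a$ be one on level $J$ and zero elsewhere. Let $F^j$ be defined as $F_a$, using only the sensors of levels $j,\dots,J$. These sensors span $V_j=\operatorname{span}(f_j,\dots,f_J)\otimes\Rb^4$. For $j<J$,
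\begin{equation}\label{eq:clear}
F^j(z)\ge F^{j+1}(\pi_{V_{j+1}}z)+F^j(z-\pi_{V_{j+1}}z).
\end{equation}
To see this, start with a run on the levels above $j$ that nearly attains the first term. Prolong it by cycling through those sensors. By \eqref{eq:contr}, its endpoint tends to $z-\pi_{V_{j+1}}z$. Continue with an arbitrary run on levels $j,\dots,J$, and use the continuity of $F^j$.

Write $|\xi|_{(j)}=\sum_l|b_{j,l}^\top\xi|$ for $\xi\in\Rb^4$. We prove by downward induction that
\begin{equation}\label{eq:grow}
F^j(f_j\otimes\xi)\ge(3/2)^{J-j}\,|\xi|_{(j)} .
\end{equation}
For $j=J$, use each of the four orthonormal sensors once. For $j<J$, fix $l$ and put $\alpha=b_{j,l}^\top\xi$ and $\xi'=\xi-\frac{16}{25}\alpha b_{j,l}$. One step with $u_{j,l}$ takes $f_j\otimes\xi$ to
\[
f_j\otimes\xi'-\tfrac{12}{25}\alpha\,f_{j+1}\otimes b_{j,l}.
\]
Since $|b_{j,l}|_{(j+1)}=2$, \eqref{eq:clear} and the induction hypothesis give
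\begin{align*}
F^j(f_j\otimes\xi)-F^j(f_j\otimes\xi')&\ge\tfrac{24}{25}|\alpha|\,(3/2)^{J-j-1}\\
&=(3/2)^{J-j}\big(|\xi|_{(j)}-|\xi'|_{(j)}\big).
\end{align*}
Cycling through $l=1,\dots,4$ drives $\xi$ to zero, and summing these inequalities proves \eqref{eq:grow}.

For the unit vector $e=f_1\otimes\frac12(1,1,1,1)^\top$, we obtain $F_a(e)\ge2(3/2)^{J-1}$. Since $F_a$ is subadditive in $a$, the budget of one of the four sensors of level $J$ achieves at least a quarter of this value. Theorem~\ref{th:exact} completes the proof. \QEDB

\section{Proof of Theorem~\ref{th:sing}}\label{ap:sing}
\emph{Adjoint of the smoother.} Here $c$ denotes constants that depend only on $A,C,Q,\Sigma$, and $T$. Fix $\tau\in[0,T]$ and a unit vector $e$, and write $e^\top\hat x(\tau|T)=\sum_k\omega_ky_k$. Let $\lambda$ satisfy $\dot\lambda=-A^\top\lambda$, jump by $\omega_kC_{i_k}^\top$ at $t_k$ and by $-e$ at $\tau$, and end at $\lambda(T)=0$. Following $\lambda^\top x$ under the nominal model shows that the error $Z=e^\top x(\tau)-\sum_k\omega_ky_k$ equals
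\[
Z=\lambda(0)^\top x(0)+\textstyle\int_0^T\lambda^\top\mathrm{d}w-\sum_k\omega_kv_k .
\]
The path $g(t)\triangleq\Eb[x(t)Z]$ is continuous and satisfies $\dot g=Ag+Q\lambda$. Orthogonality of $Z$ and $y_k$ gives $C_{i_k}g(t_k)=r\omega_k$. Since $\Eb Z^2\le\Eb(e^\top x(\tau))^2\le c$,
\begin{equation}\label{eq:en}
|\lambda(0)|+\max_t|g(t)|+\int_0^T|Q\lambda|\dd t+r\sum_k\omega_k^2\le c .
\end{equation}
In particular, $\sum_k|\omega_k|\le\sqrt{cN/r}$, so $\Gc_N^{\rm s}=O(\sqrt N)$.

(i) The rank condition makes $Q$ positive definite on the row space of $C$. Choose a matrix $B$ whose rows are a basis of this space, with $BQB^\top=I$. After rescaling the sensors, $C_i=u_i^\top B$ with unit vectors $u_i$. The path $h=Bg$ then satisfies the hypothesis of Lemma~\ref{lm:mult} for these vectors. Take the multiplier $\psi$ with all $a_i=1$.

The velocity $\dot h=BAg+BQ\lambda$ jumps by $\omega_ku_{i_k}$ at $t_k$ and by $-BQe$ at $\tau$. Let $\mu(t)=\sum_{t_k\le t}|\omega_k|$. Integrating $\lambda$ forward from $0$ gives $|\lambda(t)|\le c(1+\mu(t))$, so $|\ddot h|\le c(1+\mu)$ between jumps. Following $\psi^\top\dot h$ from $0$ to $t$, as in Appendix~\ref{ap:main}, gives
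\begin{equation}\label{eq:gron}
\mu(t)\le c\Big(1+|Q\lambda(t)|+\int_0^t\mu(s)\dd s\Big),
\end{equation}
where $\lambda(t)$ is taken after any jumps at $t$. By \eqref{eq:en} and Gr\"onwall's inequality, $\int_0^T\mu\dd s\le c$. Since $\lambda(T)=0$, \eqref{eq:gron} at $t=T$ now gives $\mu(T)\le c$.

(ii) There is a nonzero combination $\zeta^\top$ of the rows of $C$ with $\zeta^\top Q=0$. By controllability, there is a least integer $\rho\ge2$ with $\zeta^\top A^{\rho-1}Q\ne0$. Choose $b$ in the range of $Q$ with $\zeta^\top A^{\rho-1}b=1$. For every trajectory $\xi$ feasible in \eqref{eq:ls}, the function $\zeta^\top\xi$ is $C^{\rho-1}$, and its derivative of order $\rho-1$ is $\zeta^\top A^{\rho-1}\xi$.

Let $\varphi$ be smooth, compactly supported in $(0,2)$, and equal to one near $1$. Put $\varphi_\Delta(t)=\varphi(t/\Delta)$ with $\Delta=(M/N)^{1/(2\rho-1)}$, where $M$ is a constant chosen below. For large $N$, we have $\rho\Delta\le T$. Let $\xi$ solve $\dot\xi=A\xi+b\varphi_\Delta^{(\rho)}$ with $\xi(0)=0$. Integration by parts gives
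\begin{align*}
\xi(t)={}&\textstyle\sum_{j=0}^{\rho-1}A^jb\,\varphi_\Delta^{(\rho-1-j)}(t)\\
&+\textstyle\int_0^t\exp(A(t-s))A^\rho b\,\varphi_\Delta(s)\dd s .
\end{align*}
Hence $\xi(\Delta)=A^{\rho-1}b+O(\Delta)$ and $\xi(l\Delta)=O(\Delta)$ for $l=2,\dots,\rho$.

At each time $l\Delta$, $l=1,\dots,\rho$, let every sensor $i$ send $\lfloor N/(m\rho)\rfloor$ triples with value $C_i\xi(l\Delta)$. These values are bounded independently of $N$. The cost of $\xi$ in \eqref{eq:ls} is $O(\Delta^{1-2\rho})=O(N/M)$. The minimizer $\hat\xi$ has no greater cost, so $|C(\hat\xi-\xi)(l\Delta)|^2=O(1/M)$, with a constant independent of $M$ and $N$.

Fix $M$ large. For all large $N$, the finite difference of order $\rho-1$ of $\zeta^\top\hat\xi$ at $\Delta,\dots,\rho\Delta$ then has modulus at least $1/2$. The mean value theorem for finite differences gives a time $t$ with $|\zeta^\top A^{\rho-1}\hat\xi(t)|\ge\Delta^{1-\rho}/2$. After scaling the values into $[-1,1]$, we obtain $\Gc_N^{\rm s}=\Omega(N^{(\rho-1)/(2\rho-1)})$. This exponent is at least $1/3$.

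(iii) The row $C_iA$ is not a multiple of $C_i$. Otherwise $C_iA^jQ=0$ for all $j$, contrary to controllability. Let $L=\lfloor N/2\rfloor$ and $\Delta=L^{-1/2}$. Let sensor $i$ send $L$ triples at time $T-\Delta$ and $L$ triples at time $T$, with means $\bar y_1$ and $\bar y_2$. The KF is the linear regression of $x(T)$ on
\[
Y=\big(\bar y_2,\ (\bar y_2-\bar y_1)/\Delta\big).
\]
Under the nominal model, $C_ix$ has derivative $C_iAx$. As $N\to\infty$, the joint covariance of $x(T)$ and $Y$ therefore tends to that of $x(T)$ and $(C_ix(T),\,C_iAx(T)+v)$, where $v\sim\Nc(0,2r)$ is independent of $x(T)$.

The covariance of $x(T)$ is positive definite. Hence the limiting covariance of $Y$ is nonsingular, and the conditional variance $\varsigma$ of $C_iAx(T)$ given $C_ix(T)$ is positive. The coefficient of the second entry of $Y$ in $C_iA\hat x(T)$ thus tends to $\varsigma/(\varsigma+2r)>0$. Sending the value $-1$ at $T-\Delta$ and $0$ at $T$ gives $Y=(0,\sqrt L)$, so $\Gc_N^{\rm f}=\Omega(\sqrt N)$. \QEDB

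\end{document}
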